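# Ring-Connected Neural Filters on an Unbounded Time Interval

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lo proved that fully interconnected recurrent multilayer perceptrons (RMLP's) converge to the minimum variance filter on a fixed time interval. He observed that a ring, in which each neuron is fed back only to its two neighbors, did almost as well in simulations, and he asked how few connections are needed.**

**We study the ring on an unbounded interval, for measurements in a compact set. Suppose a continuous recursive filter with a compact state space attains a given accuracy at all times in spite of small perturbations of its state. We show that a ring of tanh neurons with a linear output comes arbitrarily close to that accuracy, at all times and without delay. The filter need not forget its past. In particular, a ring can run any finite-state machine in real time. The rings constructed are very large.**

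**Two feedback connections per neuron is the least bound for which this holds. We give a binary system whose optimal filter makes no error, but on which no tanh RMLP with at most one feedback connection into each neuron does better in the long run than the constant estimate zero.**

## I. Introduction

The minimum variance estimate of a function $\psi(x(t))$ of a signal, given the measurements $y^t=(y(1),\dots,y(t))$, is

$$\hat\psi(t)=E[\psi(x(t))\mid y^t]. \tag{1.1}$$

Lo [10] proved that, for measurements with compact range, an RMLP with one fully interconnected hidden layer approximates (1.1) arbitrarily well on $1\le t\le T$. His network stores all the measurements, so its size grows with $T$. He also trained ring-connected networks, which his theorem does not cover, and found them nearly as accurate. This led him to ask which architectures need the fewest neurons and connections.

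This paper treats the connections when one network must serve for all time. If $T$ is fixed, or if the filter forgets, a finite window of measurements is enough. In general, however, a state must be carried and updated forever. A ring seems ill suited to this. Each stretch of it communicates with the rest only through its ends, and information travels one neuron per step. Meanwhile a measurement arrives at every step, and the estimate is due at once.

Theorem 1 shows that the ring nevertheless matches every continuous recursive filter, with compact state space and measurement range, that tolerates small perturbations of its state. This includes every fully interconnected RMLP with that tolerance. Theorem 2 shows that the result fails with one feedback connection per neuron. It also fails for an open two-way chain whose two-neuron loops all have the same sign. We do not try to minimize the number of neurons.

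The closest earlier results are the following. Bishop and Bonilla [3] obtained time-uniform approximation, for stationary and possibly unbounded measurements, using deep ReLU networks with unrestricted connections and a contraction hypothesis on the filter. Li, Fong, and Tiňo [8] proved that linear one-way cycles are universal for fading memory filters, using complex input weights and a nonlinear output map. Sigmoid networks with unrestricted connections can run finite-state machines [4]. On the negative side, cascades of self-connected neurons cannot run all such machines [6], [7]. Theorem 2 extends this obstruction to cycles and sign-consistent chains of any length, and to mean square error on random inputs.

Several ideas are borrowed. Ladder realizations of linear filters by continued fractions are classical [11], [14]. Time sharing of one neuron through delayed feedback appears in [1], [13], where time-varying masks or feedback gains are supplied from outside. Our weights must be constant, and we use a Sidon set of time slots instead. Composing the transitions of a block of inputs in advance is the look-ahead method of [9]. The lower bound uses the count of sign changes in tridiagonal systems [12] and a standard argument for monotone random maps [2].

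## II. MLP's with Ring-Connected Hidden Neurons

A *ring* with $N$ neurons is the network of [10, (2.4)]:

$$\beta_j(t)=\tanh\big(b_j+u_j\cdot y(t)+a_j\beta_{j-1}(t-1)+c_j\beta_{j+1}(t-1)\big), \tag{2.1}$$

$$\alpha(t)=w_0+\sum_{j=1}^N w_j\beta_j(t). \tag{2.2}$$

Indices are taken modulo $N$, and $\beta_j(0)=0$. A *chain* is a ring with $a_1=c_N=0$. Finitely many chains can be placed side by side in any large enough ring, and their outputs added.

The measurements lie in a compact set $K\subset R^m$. After an affine change, absorbed in $b_j$ and $u_j$, we may assume $K\subset[0,1]^m$. We put $y(t)=0$ for $t\le0$. The notation $\pm\tau$ stands for a term of absolute value at most $\tau$, for all times and all measurement sequences.

Let $\lambda(u)=1/(1+e^{-u})=(1+\tanh(u/2))/2$. We use Cybenko's theorem [5]: linear combinations of $\lambda$ composed with affine functions are uniformly dense in the continuous functions on any compact subset of a Euclidean space.

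Three lemmas provide our building blocks. The first gives a linear chain that returns a prescribed echo at one end and transmits its input undistorted at the other.

*Lemma 1: Let $\ell=2\nu-1$. For a dense set of $(h_1,\dots,h_\nu)\in R^\nu$ there are $c_0,\dots,c_{\ell-1}$ with the following property. With $c_\ell=0$ and input $\xi_0=z$, the system*

$$\xi_j(t)=\xi_{j-1}(t-1)+c_j\xi_{j+1}(t-1),\qquad 1\le j\le\ell, \tag{2.3}$$

*has a nilpotent matrix and, started from rest, satisfies*

$$c_0\xi_1(t-1)=\sum_{k=1}^{\nu}h_kz(t-2k),\qquad \xi_\ell(t)=z(t-\ell). \tag{2.4}$$

*Proof:* Put $c_0=h_1$, $Q_0=1$, and $Q_1(\zeta)=\sum_kh_k\zeta^{k-1}/h_1$. For $1\le j<\ell$, define $c_j$ and the polynomial $Q_{j+1}$ by

$$Q_j-Q_{j-1}=c_j\zeta Q_{j+1},\qquad Q_{j+1}(0)=1. \tag{2.5}$$

This is possible as long as $c_0,\dots,c_{\ell-1}$ are nonzero. They are successively defined rational functions of $h$, so it is possible on a dense set once it is possible for one $h$. Take

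$$Q_{2i}={}_2F_1(1-\nu+i,\,i;\,2i+1;\,\zeta),\qquad Q_{2i+1}={}_2F_1(1-\nu+i,\,i+1;\,2i+2;\,\zeta).$$

Gauss's relation [14],

$${}_2F_1(a,b+1;c+1;\zeta)-{}_2F_1(a,b;c;\zeta)=\frac{a(c-b)}{c(c+1)}\,\zeta\,{}_2F_1(a+1,b+1;c+2;\zeta),$$

and the symmetry of ${}_2F_1$ in $a,b$ give (2.5) with

$$c_{2i+1}=\frac{1-\nu+i}{4i+2},\qquad c_{2i+2}=\frac{1+\nu+i}{4i+6},\qquad 0\le i\le\nu-2.$$

None of these vanishes.

Now take any $h$ for which (2.5) can be carried out. By induction, $Q_{2i}$ and $Q_{2i+1}$ have degree at most $\nu-1-i$, so $Q_{\ell-1}=Q_\ell=1$. If $D$ is the unit delay, then $\xi_j=D^jQ_j(D^2)z$ solves (2.3), which proves (2.4). The impulse response is finite, so a power of the system matrix annihilates the first coordinate vector. That vector is cyclic, since the matrix is tridiagonal with subdiagonal entries 1. Hence the matrix is nilpotent. ∎

A *stream* is a fixed multiple $v(t)$ of the activation of the last neuron of a chain, with $|v|\le2$ and $v(t)=0$ for $t\le0$. Given $L\ge1$, $\gamma\in R$, and $g_0,\dots,g_L\in R^m$, write

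$$\varphi(t)=\gamma v(t-L-1)+\sum_k g_k\cdot y(t-k). \tag{2.6}$$

*Lemma 2: Let $h_1,\dots,h_\nu$ be real, let $e(t)$ be a sequence that is constant for $t>L$, and let $0<\tau<1$.*

1) *One can append $L+2\nu$ neurons, called a section, to the right of the chain producing $v$, with no connection back into that chain, so that one of them has activation $2z(t)-1$, where*

$$z(t)=\lambda\Big(\sum_kh_kz(t-2k)+\varphi(t)+e(t)\pm\tau\Big),\qquad t\ge1. \tag{2.7}$$

*Here $z(0)=1/2$ and $z(t)=0$ for $t<0$. The last neuron gives a stream $v'(t)=z(t-\ell)\pm\tau$, where $\ell=2\nu-1$.*

2) *Suppose $h=0$ and no outgoing stream is wanted. Then, for any $L'$, the sum in (2.6) may run to $k=L'$, and $e(t)$ need only be constant for $t>L'$. We call this a terminal section.*

*Both statements remain true if sufficiently small errors are added to all weighted sums at all times. If $\gamma=0$, no preceding chain is needed.*

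*Proof:* Suppose first that all the neurons but the $z$ neuron are linear. Place $L$ neurons on its left, each passing its value to the right with weight 1. Feed $\gamma v(t-1)$ to the first. Give the neuron at distance $k$ from the $z$ neuron the input weight $g_k$ and the bias $e(k+1)-e(k)$, for $0\le k\le L$, with $e(0)=0$. This line delivers $\varphi(t)+e(t)$.

On the right, place the system of Lemma 1 for coefficients close to $h$. Since $0\le z\le1$, the change in $h$ causes a uniformly small error. For 2), carry only $\gamma v$ on the left line, and deliver the other terms by a leftward line of length $L'$ on the right.

Now replace each linear activation $u$ by $\rho^{-1}\tanh(\rho u)$, absorbing the scale factors in the weights. This makes an error of at most $\rho^2|u|^3/3$. The linear lines have nilpotent matrices and bounded inputs $v,y,z$. Hence there is a constant $C$, independent of $\rho$, such that errors of size at most $\eta\le1$ in these neurons change their states and outputs by at most $C\eta$ and keep their weighted sums below $C$. If $\rho^2C^3/3\le\eta/2$, induction on $t$ shows that the errors never exceed $\eta$, with room left for small added errors. Take $\eta$ small compared with $\tau$. ∎

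We next let the $z$ neuron play the parts of many neurons. Fix $n\ge6$ and put

$$P=10^{n+1},\qquad p_i=10^i+1,\qquad z_i(r)=z(rP+p_i),\qquad 1\le i\le n.$$

We call the time $rP+p_i$ *slot $i$ of frame $r$*. All other times are *idle*. Slots $1,\dots,5$ are *markers*. Note that $z_i(r)=0$ for $r<0$.

*Lemma 3: Suppose $L\ge P$, $|\varphi|\le3$, and $0<\tau<1$. For distinct $i,j\ge6$, let real numbers $\theta_i,w_{ij}$ and integers $k_{ij}\ge0$ be given, with $k_{ij}\ge1$ if $j>i$. There is a section in which, at positive times, $z\le\tau$ at idle times, $z\ge1-\tau$ at markers, and*

$$z_i(r)=\lambda\Big(\theta_i+\sum_{j\ne i}w_{ij}z_j(r-k_{ij})+\varphi(rP+p_i)\pm\tau\Big),\qquad i\ge6,\ r\ge0. \tag{2.8}$$

*Its $\nu$ depends only on $P$ and the $k_{ij}$.*

*Proof:* Take $W\ge8$, larger than all $|\theta_i|$ and $|w_{ij}|$, with $n^2We^{-W/2}\le\tau/2$. We apply Lemma 2 with tolerance $\tau/2$. Call each term $h_kz(t-2k)$ a *tap*. We use at most one tap for each pair $(i,j)$ with $i\ne j$, and its lag is positive, even, and congruent to $p_i-p_j$ modulo $P$.

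- For $i,j\ge6$, the lag is $k_{ij}P+p_i-p_j$ and the weight is $w_{ij}$.
- For markers $i,j$, the lag lies in $(0,P)$ and the weight is $W$.
- For $i\ge6$ and $j\le4$, the lag lies in $(0,P)$. The weight is $W$ if $j\le3$ and $\theta_i$ if $j=4$.

Put $e(p_i)=(2-i)W$ for $i\le5$, and $e(t)=-3W$ at all other times.

A sum of two or three of the $p_i$ determines its terms, even modulo $P$, as one sees from decimal digits. Thus different pairs have different lags. The tap $(i,j)$ reads a slot $k$ at time $t$ exactly when

$$t\equiv p_k+p_i-p_j\pmod P. \tag{2.9}$$

If $t$ is a slot $l$, this forces $i=l$ and $k=j$. All other taps then read odd idle times. If $t$ is odd and idle, (2.9) requires $j\notin\{i,k\}$ and determines both $j$ and the unordered pair $i,k$. So at most two taps read slots. If $t$ is even, no tap reads a slot, and at most one reads time 0.

Assume that at all positive times before $t$, the idle values are within $e^{-W/2}$ of 0 and the marker values are within $e^{-W/2}$ of 1. Replacing them by 0 and 1 changes the argument in (2.7) by at most $\tau/2$.

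At a slot $i\ge6$, the markers and $e(t)$ together supply $\theta_i$, which gives (2.8). At a marker they supply $W$, in frame 0 as well as later, so the argument is at least $W-4$. At an idle time it is at most $-3W+2W+4$. Since $\lambda(4-W)\le e^{-W/2}$, the induction continues. ∎

## III. Convergence to the Minimum Variance Filter for All Time

A *recursive filter* consists of a compact metric space $S$, an initial state $s_0$, a continuous map $F:S\times K\to S$, and a continuous output map $H$ from $S$ to a Euclidean space. Finite-state machines are examples. So are fully interconnected RMLP's, with $S=[-1,1]^N$.

A *$\delta$-orbit* is a sequence in $S$ with $s(0)=s_0$ and

$$\operatorname{dist}\big(s(t),F(s(t-1),y(t))\big)\le\delta. \tag{3.1}$$

Let $S_\delta(y^t)$ be the compact set of possible values of $s(t)$. For given signal and measurement processes, define

$$r_*=\inf_{(S,s_0,F,H)}\ \inf_{\delta>0}\ \sup_{t\ge1}E\Big[\max_{s\in S_\delta(y^t)}\|H(s)-\hat\psi(t)\|^2\Big]. \tag{3.2}$$

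The maximum is upper semicontinuous in $(y^t,\hat\psi(t))$, hence measurable. Thus $r_*$ is the best error that recursive filters of any design can guarantee under some positive level of state perturbation.

*Theorem 1: Let $K\subset R^m$ be compact.*

1) *For every recursive filter and all $\delta,\epsilon>0$, there is a chain such that, for every measurement sequence in $K$ and every $t\ge1$, the output $\alpha(t)$ is within $\epsilon$ of the convex hull of $H(S_\delta(y^t))$.*

2) *Let $y(t)\in K$ and $E\|\psi(x(t))\|^2<\infty$ for all $t$. Let*

$$r(N)=\inf\ \sup_{t\ge1}E\|\alpha(t)-\hat\psi(t)\|^2,$$

*the infimum being over rings with $N$ neurons. Then $\limsup_{N\to\infty}r(N)\le r_*$. In particular, $r(N)\to0$ if $(x,y)$ is stationary.*

3) *If $S$ and $K$ are finite, then for every $\epsilon>0$ some chain reproduces the output of the unperturbed filter within $\epsilon$, for all inputs and all times. It continues to do so when sufficiently small errors are added to all its weighted sums at all times.*

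*Proof:* The chain will handle the measurements in blocks of length $P$. A row of sections computes a transition matrix for each block, and one more section multiplies successive blocks together. Terminal sections then account for the measurements that arrived in the meantime. The main point is that the accuracy required of each section, and hence $n$, is fixed before $P$.

*Step 1: Transition matrices.* Choose a $\delta/2$-net $s_1=s_0,s_2,\dots,s_q$ in $S$. Using the maximum norm, choose $\delta'>0$ so that $\operatorname{dist}(F(s,y),F(s,y'))\le\delta/2$ whenever $y,y'\in K$ and $|y-y'|\le4\delta'$. Take a finite $\delta'$-net $\{y_{(j)}\}$ in $K$. Let $M_j$ be a 0–1 stochastic matrix that sends each $s_a$ to a net point within $\delta/2$ of $F(s_a,y_{(j)})$.

Cover $[0,1]^m$ by the open balls of radius $3\delta'$ about the $y_{(j)}$ and by the set of points farther than $\delta'$ from $K$. Let $\omega_j$ and $\omega_0$ be a corresponding continuous partition of unity. Then $M=\omega_0I+\sum_j\omega_jM_j$ is continuous and stochastic, and for $y\in K$,

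$$|\bar y-y|\le\delta',\quad M(\bar y)_{ab}>0\quad\Longrightarrow\quad\operatorname{dist}(s_b,F(s_a,y))\le\delta. \tag{3.3}$$

Call a stochastic matrix *$(t,t')$-admissible* if, for every positive entry $(a,b)$, some sequence obeying (3.1) leads from $s_a$ at time $t$ to $s_b$ at time $t'$. When $t=0$, we require instead that the sequence start from $s_0$, whatever $a$ is.

Fix $\eta>0$ with

$$\eta\le\frac1{4q},\qquad m\eta\le\delta',\qquad 4q\eta\max\|H\|\le\epsilon. \tag{3.4}$$

For $\Pi\in[0,1]^{q\times q}$, let $C(\Pi)$ be the stochastic matrix whose row $a$ is proportional to

$$\max\Big\{0,\ \Pi_{ab}-\max_c\Pi_{ac}+\frac1{2q}\Big\},\qquad b=1,\dots,q.$$

The map $C$ is continuous. If $\Pi$ is entrywise within $\eta$ of a stochastic matrix, then $C(\Pi)$ vanishes wherever that matrix does, because $\eta-(1/q-\eta)+1/(2q)\le0$. Consequently,

$$\Pi\text{ within }\eta\text{ of a }(t,t')\text{-admissible matrix}\ \Longrightarrow\ C(\Pi)\text{ is }(t,t')\text{-admissible}. \tag{3.5}$$

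A *message* is a pair $(\Pi,\bar y)\in[0,1]^d$, where $d=q^2+m$. We use three continuous maps. Their arguments are an incoming message $(\Pi,\bar y)$, the previous outgoing message $(\Pi',\bar y')$, and a number $u\in[0,1]$:

$$\begin{aligned}
\text{load:}&\quad\big(C(\Pi),\ (\bar y_2,\dots,\bar y_m,u)\big),\\
\text{advance:}&\quad\big(C(\Pi)M(\bar y),\ \bar y\big),\\
\text{accumulate:}&\quad\big(C(\Pi')C(\Pi),\ \bar y\big).
\end{aligned}$$

Clip each map slightly away from 0 and 1, apply $\lambda^{-1}$, and use Cybenko's theorem. This gives three feedforward networks, each with $n_0\ge1$ hidden and $d$ output units with activation $\lambda$, that approximate the maps within $\eta/2$ on $[0,1]^{2d+1}$.

Set $n=5+n_0+2(d+1)$, which fixes $P$. After the markers come $n_0$ hidden slots, followed by two groups $A$ and $B$ of $d+1$ slots each.

*Step 2: Sections that process messages.* Let $\kappa>0$ be small, and use Lemma 3 with $\tau=\kappa^3$. Say that a section *emits messages $\mu(r)$ in $A$ with delay $f$* if the first $d$ slots of $A$ hold $\mu(r)$ in frame $r+f$ for all $r\ge0$, while the last slot of $A$ never exceeds $\kappa^2$.

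Suppose we have such a section. Fix one of the three maps $\Phi$, a coordinate $c$, and $\sigma\in\{1,\dots,P\}$. We append a section that emits messages $\mu'(r)$ in $B$ with

$$\mu'(r)=\Phi\big(\mu(r),\mu'(r-1),y_c(rP+\sigma)\big)\pm\eta,\qquad r\ge0, \tag{3.6}$$

where $\mu'(-1)$ is some point of $[0,1]^d$. The same construction works with $A$ and $B$ exchanged.

Let $\ell^-$ be the value of $\ell$ in the preceding section. Choose $L\in[2P,3P)$ so that $\ell^-+L+1=\Delta P$ for an integer $\Delta$. Denote the last slot of $A$ by $*$, and take

$$\varphi(t)=\kappa\,v(t-L-1)+\kappa^2y_c(t-P-p_*+\sigma).$$

The measurement lag lies between 0 and $2P$, as (2.6) permits. Give the slots of $A$ zero biases and no incoming weights. Since $\lambda(u)=1/2+u/4+O(u^3)$, the first $d$ of them satisfy

$$\frac4\kappa\Big(z_i(r+f+\Delta)-\frac12\Big)=\mu_i(r)+O(\kappa).$$

At slot $*$ the incoming stream is $O(\kappa^2)$ in every frame, so

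$$\frac4{\kappa^2}\Big(z_*(r+1)-\frac12\Big)=y_c(rP+\sigma)+O(\kappa).$$

The implied constants are absolute.

Put $f'=f+\Delta+1$. Let the hidden slots implement the hidden layer of the network for $\Phi$, with these affine rescalings included in their weights. They read the first $d$ slots of $A$ and of $B$ with frame lag 1, and slot $*$ with frame lag $f'-1$. The first $d$ slots of $B$ implement the output layer, reading the hidden slots with frame lag 0. The last slot of $B$ gets a bias negative enough to keep it below $\kappa^2$.

The remaining terms $\varphi\pm\tau$ in (2.8) are $O(\kappa)$. Hence the result in frame $r+f'$ differs from that of the feedforward network by $O(\kappa)$, with a constant depending only on that network. One small $\kappa$ therefore gives (3.6) for all such sections.

The long lag $f'-1$ lengthens only the echo line on the right of the new $z$ neuron. It delays later sections but does not affect $f'$, so the choices are not circular.

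*Step 3: Carrying the state.* Begin with a section with $\varphi=0$. Give one hidden slot zero bias and no incoming weights, and let the first $d$ slots of $A$ read it with frame lag 1. They see 0 in frame 0 and $1/2+O(\kappa^3)$ afterwards. Suppress the last slot of $A$ as above. With suitable weights and small $\kappa$, this section emits, within $\eta$ and with delay 0, the message $(J,0)$ for $r=0$ and $(I,0)$ for $r\ge1$. Here every row of $J$ is $(1,0,\dots,0)$. These matrices are $(rP,rP)$-admissible.

For $\sigma=1,\dots,P$ in turn, append $m$ load sections, which read the coordinates of $y(rP+\sigma)$ in order, and one advance section. The latter receives a vector $\bar y$ within $m\eta\le\delta'$ of $y(rP+\sigma)$. By (3.3), (3.5), and induction, its outgoing matrix is within $\eta$ of an $(rP,rP+\sigma)$-admissible one.

Append one accumulate section. We claim that its $r$th matrix is within $\eta$ of a $(0,(r+1)P)$-admissible matrix. For $r=0$ this holds because any stochastic matrix times a $(0,P)$-admissible matrix is $(0,P)$-admissible. For $r\ge1$ it follows from (3.5) by joining orbits.

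The first row of the $r$th matrix is therefore within $\eta$ of a probability vector $\pi(r)$ supported on $S_\delta(y^{(r+1)P})$.

*Step 4: Removing the delay.* For each $a=1,\dots,q$, extend the chain of Step 3 by a *selector* section. In Lemma 3, take $\varphi(t)=v(t-L-1)$, with $L$ chosen as in Step 2, and all $w_{ij}=0$. The slot carrying the matrix entry $(1,a)$ gets bias 0. All other nonmarker slots get bias $-\Theta$, where $\Theta\ge10$. Use the same $\ell$ for all selectors, and call their outgoing streams $v_a$.

Let $\chi$ be continuous, equal to $\lambda^{-1}$ on $[0.4,0.8]$, and zero outside $(0.1,0.9)$. Note that $\lambda([0,1])\subset[0.5,0.74]$. If the tolerance of the selector is small enough, there is an integer $t_a>\ell+P$ such that

$$\begin{aligned}
\chi(v_a(t_a+rP))&=\pi_a(r)\pm2\eta&&\text{for }r\ge0,\\
\chi(v_a(t))&=0&&\text{for }t>\ell,\ t\not\equiv t_a\pmod P.
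\end{aligned}\tag{3.7}$$

Put $T_0=2+\max_at_a$ and

$$G_{a,l}(t)=\sum_b\big[M(y(t-l+1))\cdots M(y(t))\big]_{ab}H(s_b).$$

Define $\alpha^*(t)=G_{1,t}(t)$ for $t<T_0$, and

$$\alpha^*(t)=\sum_{a=1}^q\sum_{j=0}^{P-1}\chi\big(v_a(t-T_0-j+t_a)\big)\,G_{a,T_0+j-P}(t),\qquad t\ge T_0. \tag{3.8}$$

If $t=T_0+rP+j$ with $0\le j<P$, only the terms with that $j$ survive. Their measurement window runs from $(r+1)P+1$ to $t$. By (3.4) and (3.7), $\alpha^*(t)$ is within $\epsilon/2$ of $\sum_a\pi_a(r)G_{a,T_0+j-P}(t)$. By (3.3), this sum lies in the convex hull of $H(S_\delta(y^t))$. For $t<T_0$, $\alpha^*(t)$ itself lies in that hull.

Each term of (3.8) is a continuous function of a finite window of measurements and one value of $v_a$, delayed by at least two steps. By Cybenko's theorem, it is uniformly approximated by a linear combination of expressions $\lambda(\varphi(t)+e)$. Realize each expression by a terminal section attached to its own copy of the chain producing $v_a$. The copies have identical trajectories. Make $e(t)$ very negative for $t<T_0$, which switches these sections off at those times.

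For each $t_0<T_0$, approximate $G_{1,t_0}(t_0)$ in the same way, using terminal sections with $\gamma=0$ that are switched off for $t\ne t_0$. Place all these chains side by side. There are finitely many terminal sections, so their tolerances can be chosen to make (2.2) approximate $\alpha^*(t)$ within $\epsilon/2$ for all $t$. This proves 1).

*Step 5: The filtering error.* By 1) and convexity,

$$\|\alpha(t)-\hat\psi(t)\|\le\epsilon+\max_{s\in S_\delta(y^t)}\|H(s)-\hat\psi(t)\|.$$

The chain fits in every larger ring, so Minkowski's inequality gives $\limsup r(N)\le r_*$.

If $(x,y)$ is stationary, put $m_t=E\|\hat\psi(t)\|^2$. For $t\ge l$,

$$E\big\|\hat\psi(t)-E[\psi(x(t))\mid y(t-l+1),\dots,y(t)]\big\|^2=m_t-m_l.$$

Thus $m_t$ is nondecreasing. It is also bounded, so this error is uniformly small for large $l$. Approximate the conditional expectations for window lengths $1,\dots,l$ in mean square by continuous functions. Use them as the output of a recursive filter that stores $\min(t,l)$ and the last $l$ measurements. For $\delta<1$, its $\delta$-orbits have the correct counter and stored values within $l\delta$ of the true ones. Hence $r_*=0$, which proves 2).

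*Step 6: Finite-state machines.* Take $\delta$ below the least distance between states. Then $S_\delta(y^t)$ consists of the true state alone, and admissible matrices are unique and have entries 0 and 1. This gives the first assertion of 3).

Under sufficiently small added errors, Lemmas 2 and 3 and Steps 2 and 3 hold for each copy separately. Only the identity of the copies in Step 4 is lost. To make up for this, multiply the biases and incoming weights of the matrix output slots of the accumulate section by $\Theta$. Since $\eta\le1/4$, the sums being multiplied have the correct signs and absolute values at least $\log3-O(\kappa)\ge1$. For large $\Theta$, the induction of Step 3 therefore persists, and the outputs are as close to the true entries as we wish.

Let $\Theta$ grow and the selector tolerance shrink. At the times read in (3.8), all copies of $v_a$ become uniformly close to one sequence, whose values are $0$, $1$, and $\lambda(\pi_a(r))$. No delay changes, and the approximations chosen in Step 4 remain valid. These approximations are uniformly continuous in the stream of each copy. We may thus fix $\Theta$, then the tolerance, and then the size of the added errors so that the output error is at most $2\epsilon$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

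## IV. An Example That One Connection per Neuron Cannot Filter

Let $y(1),y(2),\dots$ be independent and uniform on $\{-1,1\}$, and let

$$x(t)=x(t-1)y(t),\qquad x(0)=1. \tag{4.1}$$

The minimum variance estimate of $x(t)$ is $x(t)$ itself, and a two-state machine computes it. By Theorem 1, a chain tracks it for all time to any accuracy.

On a fixed interval, even a one-way ring suffices, since terminal sections with $\gamma=0$ need only leftward connections. The next theorem describes a failure that appears only when one network must serve for all time.

Consider an arbitrary RMLP

$$\beta(t)=\tanh\big(b+u\,y(t)+A\beta(t-1)\big) \tag{4.2}$$

with any fixed initial state. Its *graph* has an edge from $j$ to $i$ when $A_{ij}\ne0$.

*Theorem 2: Suppose that each strongly connected component of the graph is*

1) *a single neuron without a self-connection,*
2) *a directed cycle of any length, or*
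3) *an open two-way chain without self-connections, whose loop gains $A_{j,j+1}A_{j+1,j}$ all have the same sign.*

*Connections between components are unrestricted. Then, for the system (4.1) and every continuous output map $\alpha(t)=h(\beta(t))$ on $[-1,1]^N$,*

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^TE[\alpha(t)x(t)]=0,\qquad \liminf_{T\to\infty}\frac1T\sum_{t=1}^TE\big[(\alpha(t)-x(t))^2\big]\ge1. \tag{4.3}$$

*Proof:* The second assertion follows from the first, since $x(t)^2=1$. Let $p$ be a multiple of 4 and of twice the length of every component of type 2). Let $\vartheta$ denote the time shift by $p$.

If the first assertion fails, it fails for the averages along some progression $t_0+rp$. Extend the paths arbitrarily to negative times, and average the laws of $(y,x,\beta)(t_0+rp+\cdot)$ over $0\le r<R$. By compactness, a subsequence of these averages converges to a $\vartheta$-invariant law on two-sided paths with

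$$E[h(\beta(0))x(0)]\ne0. \tag{4.4}$$

Under this law the recursions for $x$ and $\beta$ hold at all times, and $y$ is a sequence of independent fair signs. The law of $y$ is ergodic for $\vartheta$, so it is shared by almost every ergodic component. Passing to a component that satisfies (4.4), we may assume ergodicity.

We show that $\beta$ is then almost surely a function of the path $y$. Take the components of the graph in an order compatible with its edges, and assume the claim for all earlier components. For type 1) it is then immediate.

For the other types, let $\beta'$ be a copy of the path $\beta$, conditionally independent of $(x,\beta)$ given $y$. The joint law is $\vartheta$-invariant, and the two copies agree on the earlier components. We split the state of the present component at time 0 into parts $Z$, each with a total order satisfying

$$1_{\{Z'\le Z\}}\circ\vartheta=1_{\{Z'\le Z\}}\quad\text{almost surely}. \tag{4.5}$$

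For a cycle, take $Z=\beta_j(0)$ with the usual order. Given $y$, the value $\beta_j(p)$ is a strictly increasing function of $\beta_j(0)$, because every weight of the cycle is traversed an even number of times. This gives (4.5).

For a chain, put $d_j=\beta_j-\beta_j'$. By the mean value theorem,

$$d_j(t)=\rho_j(t)\big(A_{j,j-1}d_{j-1}(t-1)+A_{j,j+1}d_{j+1}(t-1)\big),\qquad\rho_j(t)>0, \tag{4.6}$$

with missing neighbors omitted. Change the signs of some coordinates to make all $A_{j,j-1}$ positive. The $A_{j,j+1}$ then have a common sign. If it is negative, multiply coordinate $j$ at time $t$ also by $(-1)^{\lfloor(t-j)/2\rfloor}$. All coefficients in (4.6) are now positive, and the sign changes repeat after $p$ steps.

Fix a parity, and let $d(t)$ list the $d_j(t)$ for which $j+t$ has that parity. Let $V(d)$ be the greatest length of a subsequence of $d$ with signs $+,-,+,\dots$, or 0 if there is none. By (4.6), each nonzero entry of $d(t)$ has a neighbor of the same sign in $d(t-1)$. The indices in $d(t)$ differ by at least 2, so an alternating subsequence pulls back to an alternating subsequence in the same order. Hence $V(d(t))$ and $V(-d(t))$ are nonincreasing in $t$. By invariance, each has the same value at times 0 and $p$ almost surely.

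The vector $d$ is lexicographically nonnegative exactly when $V(d)\ge V(-d)$. So (4.5) holds when $Z$ is the vector of the sign-adjusted $\beta_j(0)$ with $j$ of one parity, ordered lexicographically.

In either case, (4.5) shows that $U=\Pr(Z'\le Z\mid y,x,\beta)$ is $\vartheta$-invariant. It is therefore a constant. Among $k+1$ conditionally independent copies of $Z$, the first is maximal with probability $U^k$. By symmetry, this probability is at least $1/(k+1)$. Letting $k\to\infty$ gives $U=1$. Thus $Z'\le Z$ almost surely, and by symmetry $Z'=Z$. So $Z$ is a function of $y$. Invariance and the recursion extend this to all times, completing the induction.

Finally, put $g=E[x(0)\mid y]$. Then $g\circ\vartheta^r=y(1)\cdots y(rp)\,g$. For a finite set $I$ of times, write $y_I=\prod_{t\in I}y(t)$. Invariance gives

$$E[g\,y_I]=E[g\,y_{I_r}],\qquad I_r=\{1,\dots,rp\}\,\triangle\,(I+rp).$$

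Since $|I_r|\to\infty$, Bessel's inequality forces $E[g\,y_I]=0$. The $y_I$ form an orthonormal basis, so $g=0$. Hence $E[h(\beta(0))x(0)]=E[h(\beta(0))g]=0$, contradicting (4.4). ∎

If every neuron has at most one incoming feedback connection, all components are of type 1) or 2). The same is true if every neuron has at most one outgoing feedback connection. By (4.3), no such network beats the estimate $\alpha=0$ in the long run, whatever its size.

Theorem 2 also shows that any chain which tracks (4.1) must contain a neuron lying on both a positive and a negative two-neuron loop. In our construction these loops come from Lemma 1.

## V. Conclusion

For tanh networks and measurements with compact range, we have shown the following.

1) On an unbounded interval, Lo's ring with a linear output comes arbitrarily close to the accuracy of any continuous recursive filter with compact state space that tolerates small state perturbations.
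2) The ring converges to the minimum variance filter uniformly in time whenever such filters do. This includes stationary square-integrable signals and systems such as (4.1), whose filter never forgets.
3) The ring runs every finite-state machine in real time, and in that case it tolerates small errors itself.
4) The bound of two feedback connections into, or out of, each neuron cannot be lowered to one.

Our rings are far larger than those trained in [10], and we have not determined how many neurons are necessary. For an infinite measurement range, Step 4 relies on exactly identical copies of a chain. Whether the ring itself can always be made tolerant to errors in that case is left open.

## References

[1] L. Appeltant *et al.*, "Information processing using a single dynamical node as complex system," *Nature Communications*, vol. 2, 2011.

[2] L. Arnold, *Random Dynamical Systems*. Berlin: Springer, 1998.

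[3] A. N. Bishop and E. V. Bonilla, "Recurrent neural networks and universal approximation of Bayesian filters," in *Proc. AISTATS*, 2023; arXiv:2211.00335.

[4] R. C. Carrasco, M. L. Forcada, M. Á. Valdés-Muñoz, and R. P. Ñeco, "Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units," *Neural Computation*, vol. 12, 2000.

[5] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Systems*, vol. 2, pp. 303–314, 1989.

[6] C. L. Giles *et al.*, "Constructive learning of recurrent neural networks: Limitations of recurrent cascade correlation and a simple solution," *IEEE Trans. Neural Networks*, vol. 6, 1995.

[7] N. A. Knorozova and A. Ronca, "On the expressivity of recurrent neural cascades," in *Proc. AAAI*, 2024; arXiv:2312.09048.

[8] B. Li, R. S. Fong, and P. Tiňo, "Simple cycle reservoirs are universal," *J. Machine Learning Research*, vol. 25, 2024; arXiv:2308.10793.

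[9] H.-D. Lin and D. G. Messerschmitt, "Finite state machine has unlimited concurrency," *IEEE Trans. Circuits and Systems*, vol. 38, 1991.

[10] J. T.-H. Lo, "Synthetic approach to optimal filtering," *IEEE Trans. Neural Networks*, vol. 5, pp. 803–811, 1994.

[11] S. K. Mitra and R. J. Sherwood, "Canonic realizations of digital filters using the continued fraction expansion," *IEEE Trans. Audio and Electroacoustics*, vol. 20, 1972.

[12] J. Smillie, "Competitive and cooperative tridiagonal systems of differential equations," *SIAM J. Math. Anal.*, vol. 15, 1984.

[13] F. Stelzer, A. Röhm, R. Vicente, I. Fischer, and S. Yanchuk, "Deep neural networks using a single neuron: Folded-in-time architecture using feedback-modulated delay loops," *Nature Communications*, vol. 12, 2021; arXiv:2011.10115.

[14] H. S. Wall, *Analytic Theory of Continued Fractions*. New York: Van Nostrand, 1948.
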